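# Message Transmission over Classical-Quantum Channels with an Informed Jammer Who Observes the Correlation: Capacity for Broadcast Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite arbitrarily varying classical-quantum channels (AVCQCs) whose jammer knows the codeword. Boche, Cai and Cai proved that a correlated source $(U,V)$ with $I(U;V)>0$, hidden from the jammer, yields the randomness assisted capacity. We let the jammer observe a third component $Z$ of the source.

Our main theorem concerns *broadcast sources*. Here either $Z$ is a noisy version of the sender's observation $U$, or $U,V,Z$ are independent noisy versions of one signal and the receiver's observation channel has linearly independent rows. For such a source, the capacity equals the randomness assisted capacity if $I(U;V|Z)>0$ and, in addition, the deterministic capacity is positive or the jammer cannot simulate $U$ from $Z$. Otherwise it equals the deterministic capacity. The jammer may also know the message, and $2^{O(\sqrt{\log n})}$ samples suffice for $n$ channel uses. For general finite sources we give a sufficient condition.

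As an application, we exhibit sources that yield the randomness assisted capacity although the users cannot generate any secret key from them.

## I. Introduction

A classical-quantum channel turns classical letters into quantum states. Its capacity is given by the Holevo quantity [3, 4]. In the arbitrarily varying channel of [5], a jammer selects the channel anew in every use. The classical-quantum version was analyzed in [6, 7].

What the users can achieve depends on the resources they share. Ahlswede showed that, under the average error criterion, the deterministic capacity is either zero or equal to the capacity with common randomness [8]. Ahlswede and Cai proved that any correlated source can replace common randomness [9], and Boche and Nötzel carried this over to quantum channels [10]. Recently, Nötzel and Seitz let the jammer disturb the distribution of the correlation over a bosonic channel [11]. In these works the jammer does not see the codeword.

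A jammer who sees the codeword is called *informed*. The deterministic capacity $C_d$ against such a jammer has no known formula, since the problem contains that of zero-error capacity [12]. The capacity $C^*$ with secret common randomness was determined for classical channels in [13, 14], and for AVCQCs by Boche, Cai and Cai [2]. The main theorem of their subsequent paper [1] states that every source $(U,V)$ with $I(U;V)>0$ yields $C^*$.

These coding theorems rest on a secret key. In [1] the source is hidden from the jammer and is converted into such a key. If the correlation comes from a broadcast signal, however, the jammer can receive that signal too, possibly better than both users. The receiver cannot reply to the sender, so key generation may then be impossible. To our knowledge, the capacity in this situation has not been determined before.

In this work the jammer observes a third component $Z$ of the source. For the broadcast sources of Definition 4 and every AVCQC, Theorem 1 shows that the capacity is either $C^*$ or $C_d$, and says which. In particular, if $Z$ is any noisy version of $U$, the capacity is $C^*$ when

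$$I(U;V|Z)>0$$

and $C_d$ otherwise. The theorem of [1] is the case of constant $Z$. For arbitrary finite sources, Theorem 2 gives a single-letter sufficient condition for $C^*$.

Our main tool is a way to authenticate long messages without a key. Maurer and Wolf showed that authentication is possible if the adversary cannot simulate the sender's observation [17, 18]. Their tags consist of revealed samples and grow in proportion to the message, which would cost rate here. We construct tags of length $2^{O(\sqrt{\log n})}$ for $n$-bit messages, provided that the sender predicts some function of the receiver's observation better than the jammer in mean square. Short keyless tags also appear in [19], where the adversary sees only a noisy codeword and attacks need only be detected.

As an application, we determine the effect of Maurer's binary satellite source [15] on every AVCQC. If $C_d>0$ and both users' observations carry information about the signal, any positive noise level at the jammer gives $C^*$.

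## II. Definitions and Communication Models

### A. Basic Notations

All alphabets and Hilbert space dimensions are finite. Logarithms have base 2, $[k]=\{1,\dots,k\}$, and $\mathbb I$ is the identity. The Holevo quantity is

$$\chi(P,\rho)=S\Big(\sum_xP(x)\rho(x)\Big)-\sum_xP(x)S(\rho(x)),$$

where $S$ is the von Neumann entropy.

For a real or vector valued random variable $F$ and a random variable $Y$, we write $F_Y=\mathbb E[F|Y]$. For real $F$ we put $\|F\|=(\mathbb EF^2)^{1/2}$. Thus $\|F_Y\|\le\|F\|$, with equality only if $F_Y=F$. We call $F$ *centered* if $\mathbb EF=0$. The Euclidean norm is $|\cdot|$.

We use Hoeffding's inequality in the following form. An average of $k$ independent variables with values in $[0,B]$ deviates from its mean by at least $\delta$ in a given direction with probability at most $e^{-2k\delta^2/B^2}$.

### B. Communication Scenarios

An AVCQC is a family $\mathcal W=\{\rho(x,s):x\in\mathcal X,\ s\in\mathcal S\}$ of states on a Hilbert space $\mathcal H$. For a codeword $\mathbf x$ and a jamming sequence $\mathbf s$, it outputs $\rho(\mathbf x,\mathbf s)=\bigotimes_i\rho(x_i,s_i)$. For a stochastic matrix $Q$ put $\rho_Q(x)=\sum_sQ(s|x)\rho(x,s)$, and let

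$$C^*=\max_P\min_Q\chi(P,\rho_Q).$$

We need the randomness assisted coding theorem.

**Theorem A** ([2], Theorem 1 and Corollary 1). *Let $R<C^*$ and $\lambda>0$. For all large $n$ there are $J'\ge2^{nR}$, a finite random key $K$, codewords $\mathbf u(j,k)\in\mathcal X^n$ and POVMs $\{D(j,k)\}_{j\in[J']}$ with the following property. If $\mathsf m$ is uniform on $[J']$ and independent of $K$, and $\mathbf X=\mathbf u(\mathsf m,K)$, then every map $\mathbf s:\mathcal X^n\to\mathcal S^n$ satisfies*

$$\mathbb E\operatorname{tr}\big[\rho(\mathbf X,\mathbf s(\mathbf X))D(\mathsf m,K)\big]\ge1-\lambda .$$

### C. Code Concepts and Resources

A *source* is a triple $(U,V,Z)$ of finite random variables. We discard letters of probability zero. From $l$ independent samples, which are independent of the message, the sender obtains $U^l$, the receiver $V^l$ and the jammer $Z^l$. In [1], $U$ is called $V'$ and $Z$ is constant.

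**Definition 1.** An $(n,l,J)$ *code* consists of an encoder, which assigns a possibly random $\mathbf X\in\mathcal X^n$ to each $(j,u^l)\in[J]\times\mathcal U^l$, and a POVM $\{D_j^{v^l}\}_{j\in[J]}$ for each $v^l$. For a map $\mathbf s:\mathcal X^n\times\mathcal Z^l\to\mathcal S^n$ let

$$e(j,\mathbf s)=1-\mathbb E\Big[\operatorname{tr}\rho\big(\mathbf X,\mathbf s(\mathbf X,Z^l)\big)D_j^{V^l}\ \Big|\ j\text{ is sent}\Big].$$

The average and maximal errors are

$$e_{\rm av}=\max_{\mathbf s}\frac1J\sum_je(j,\mathbf s),\qquad e_{\max}=\max_j\max_{\mathbf s}e(j,\mathbf s).$$

Under $e_{\max}$ the jammer also knows the message. Random jamming strategies are mixtures of deterministic ones and increase neither error.

**Definition 2.** The *correlation assisted capacity* $C(\mathcal W;U,V,Z)$ is the supremum of $\liminf\frac1n\log J_n$ over sequences of $(n,l_n,J_n)$ codes with $e_{\rm av}\to0$ and arbitrary $l_n$. The *deterministic capacity* $C_d$ is the same supremum with $l_n=0$, deterministic encoders and $e_{\max}\to0$.

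Clearly $C(\mathcal W;U,V,Z)\ge C_d$. Our converses hold for this generous definition, while our final codes have deterministic encoders, $l_n=o(n)$ and $e_{\max}\to0$. The results therefore hold for all intermediate definitions, including that of [1].

**Definition 3** ([17]). A source is *simulatable* if some channel applied to $Z$ produces a variable $\bar U$ such that $(\bar U,V)$ has the same law as $(U,V)$.

**Definition 4.** A source is a *broadcast source* if one of the following holds.

- (a) $Z-U-V$ is a Markov chain.
- (b) $U,V,Z$ are conditionally independent given a finite random variable $\Omega$, and the distributions $P_{V|\Omega}(\cdot|\omega)$ are linearly independent.

This class contains all Markov chains $U-V-Z$ (take $\Omega=V$) and all triples of independent noisy observations of one bit.

**Definition 5.** A *reweighting* of a source is a source with law $p(u)P_{VZ|U}(v,z|u)$ for some distribution $p$. A source satisfies the *covariance condition* if, under some reweighting, there are centered functions $f=f(U)$ and $h=h(V)$ with

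$$\mathbb E[fh]>\|f_Z\|\,\|h_Z\|.\tag{1}$$

**Definition 6.** An $(l,J,M,\varepsilon)$ *tag system* consists of maps $t_j:\mathcal U^l\to[M]$ and acceptance sets $\mathcal A(j,t)\subset\mathcal V^l$, for $j\in[J]$ and $t\in[M]$. For every $j$, the tag $T=t_j(U^l)$ must satisfy

$$\Pr\{V^l\notin\mathcal A(j,T)\}\le\varepsilon,\tag{2}$$

$$\mathbb E\max_{j'\ne j,\ t'}\Pr\{V^l\in\mathcal A(j',t')\mid Z^l,T\}\le\varepsilon.\tag{3}$$

## III. Main Results and Proofs

### A. Authentication without a Secret Key

#### 1. Proof Concepts

The approach of [1] is to generate a key and then apply Theorem A. Section IV shows that this can be impossible in our model.

Instead, we attach to each message $j$ a polynomial $H_j$ in the receiver's samples. The tag is the sender's one-bit prediction of $H_j$, repeated on independent blocks, and the receiver checks the mean square error. For every other message $j'$, the conditional variance of $H_{j'}$ given the jammer's knowledge will be too large for any prediction to pass (Lemmas 1 and 2).

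This requires the sender to be the better predictor. Under the covariance condition, a public announcement gives the sender this advantage (Lemma 3). Lemma 4 turns tag systems into channel codes, and Lemma 5 provides a pre-code that carries the announcement.

#### 2. Short Tags

**Lemma 1.** *Suppose that $\|h_U\|>\|h_Z\|$ for some $h=h(V)$. Then there is $\eta>0$ such that the following holds for all large integers $d$, with $m=d2^d$ and $\log J=\lfloor2^{\eta d^2/2}\rfloor$. There are $\kappa\in(0,1]$ and $B$ with $\kappa^{-1},B\le2^{O(d)}$, and functions*

$$H_j:\mathcal V^m\to[-B,B],\qquad\tau_j:\mathcal U^m\to\{-\kappa,\kappa\}\qquad(j\in[J]),$$

*such that, with $\delta=\kappa^2/8$, every $j$ satisfies*

$$\mathbb E(H_j-\tau_j)^2\le1-7\delta,\tag{4}$$

$$\mathbb E\min_{j'\ne j}\operatorname{Var}(H_{j'}\mid Z^m,\tau_j)\ge1-2\delta.\tag{5}$$

*The constants depend only on the source and $h$.*

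*Proof.* Centering and scaling preserve the hypothesis, so assume $\mathbb Eh=0$ and $\|h\|=1$. Let $\beta=\max|h|$, and fix $a,b$ with $\|h_Z\|^2<b<a<\|h_U\|^2$. Put

$$r=2^d,\qquad N=r^d,\qquad\kappa=\tfrac12a^{d/2},\qquad B=r\beta^d .$$

Arrange the $m$ samples in $d$ rows of length $r$, and define

$$\phi=\phi^{(1)}\otimes\cdots\otimes\phi^{(d)}\in\mathbb R^N,\qquad\phi^{(i)}=r^{-1/2}\big(h(V_{i,k})\big)_{k\in[r]} .$$

Then $|\phi|\le\beta^d$ and $\mathbb E\phi\phi^{\mathsf T}=\mathbb I/N$, so $\mathbb E|\phi|^2=1$. For $g\in\mathbb R^N$ let

$$H_g=\langle g,\phi\rangle,\qquad\tau_g=\kappa\operatorname{sgn}\langle g,\phi_{U^m}\rangle,\qquad\psi(g)=\mathbb E|\langle g,\phi_{U^m}\rangle|,$$

where $\operatorname{sgn}0=1$.

*Step 1: a single vector.* Call $g$ *good* if

$$|g|^2/N\le1+\delta,\qquad\psi(g)\ge\kappa,\qquad\max|H_g|\le B.$$

A good vector satisfies (4), because

$$\mathbb E(H_g-\tau_g)^2=|g|^2/N-2\kappa\psi(g)+\kappa^2\le1+\delta-\kappa^2 .$$

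We claim that a standard Gaussian vector is good with probability tending to one as $d\to\infty$.

First, $|g|^2/N$ has mean 1 and variance $2/N=o(\delta^2)$.

Second, $\psi$ is a seminorm with $\psi(g)\le|g|/\sqrt N$. By the Gaussian Poincaré inequality its variance is at most $1/N=o(\kappa^2)$. Its mean is

$$\sqrt{2/\pi}\;\mathbb E|\phi_{U^m}|=\sqrt{2/\pi}\,\Big(\mathbb E\sqrt{\tfrac1r\textstyle\sum_kh_U(U_{1,k})^2}\Big)^d\ge\sqrt{2/\pi}\,a^{d/2}>\tfrac32\kappa$$

for large $d$, by the law of large numbers.

Third, a union bound over $\mathcal V^m$ shows that $\max|H_g|>B$ has probability at most $2|\mathcal V|^{dr}e^{-r^2/2}\to0$. This proves the claim.

*Step 2: given $Z^m$, the vector $\phi$ is spread over many directions.* Let $\Gamma_z=\mathbb E[\phi\phi^{\mathsf T}|Z^m=z]$. This is a tensor product of $d$ matrices. The $i$-th factor is $\mu\mu^{\mathsf T}$ plus a diagonal matrix with entries in $[0,\beta^2/r]$, where $\mu=\mathbb E[\phi^{(i)}|z]$. The average of $|\mu|^2$ over $z$ is $\|h_Z\|^2$.

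Fix $K\ge1$ with $\|h_Z\|^2+\beta^22^{-K}\le b$. For $d>K$ define $q>1$ by $1-1/q=K/d$. The Schatten $q$-norm of the $i$-th factor is at most

$$|\mu|^2+\beta^2r^{1/q-1}=|\mu|^2+\beta^22^{-K}.$$

Schatten norms are multiplicative under tensor products, and the rows are independent. Hence the average of $\|\Gamma_z\|_q$ is at most $b^d$.

Fix $\eta\in(0,1)$ with $2^{\eta K}b<a$, and put $L=\lfloor2^{\eta d^2}\rfloor$. Let $\Lambda(z)$ be the sum of the $L+1$ largest eigenvalues of $\Gamma_z$. Hölder's inequality gives $\Lambda(z)\le(L+1)^{K/d}\|\Gamma_z\|_q$. Since $\delta=a^d/32$, for large $d$ we obtain

$$\mathbb E\Lambda(Z^m)\le2\,(2^{\eta K}b)^d\le\delta/2.\tag{6}$$

*Step 3: a pair of vectors.* Fix $g$ and a value $(z,t)$ of $(Z^m,\tau_g)$ of positive probability. Let $\nu$ and $\Sigma$ be the conditional mean and covariance matrix of $\phi$ given this value. Then $\Gamma_{z,t}:=\Sigma+\nu\nu^{\mathsf T}$ satisfies $P(t|z)\Gamma_{z,t}\le\Gamma_z$.

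Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$. Let $\Pi$ project onto the span of $\nu$ and the first $L$ eigenvectors. As $\Pi$ has rank at most $L+1$,

$$\sum_{i>L}\lambda_i\ge\operatorname{tr}(\mathbb I-\Pi)\Sigma=\operatorname{tr}(\mathbb I-\Pi)\Gamma_{z,t}\ge\operatorname{tr}\Gamma_{z,t}-\frac{\Lambda(z)}{P(t|z)}=:w_g(z,t).$$

Since $\tau_g$ takes at most two values, (6) gives

$$\mathbb E\,w_g(Z^m,\tau_g)\ge1-2\,\mathbb E\Lambda(Z^m)\ge1-\delta.\tag{7}$$

Moreover, $\sum_{i>L}\lambda_i^2\le(\operatorname{tr}\Sigma)^2/L\le\beta^{4d}/L$.

Now let $g'$ be a standard Gaussian vector, with coordinates $\gamma_i$ in the eigenbasis of $\Sigma$. Then

$$\operatorname{Var}(H_{g'}|z,t)=g'^{\mathsf T}\Sigma g'\ge\sum_{i>L}\lambda_i\gamma_i^2 .$$

For $s\ge0$ we have $\mathbb Ee^{-s\gamma_i^2}=(1+2s)^{-1/2}\le e^{-s+s^2}$. The Chernoff bound therefore gives, as in [20],

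$$\Pr_{g'}\big\{\operatorname{Var}(H_{g'}|z,t)<w_g(z,t)-\delta\big\}\le\exp\Big(-\frac{\delta^2L}{4\beta^{4d}}\Big)=\exp\big(-2^{\eta d^2-O(d)}\big).\tag{8}$$

*Step 4: selection.* Draw $2J$ independent standard Gaussian vectors. There are at most $8J^2|\mathcal Z|^m$ choices of an ordered pair of distinct indices and a value $(z,t)$. The logarithm of this number is $O(2^{\eta d^2/2})$. Thus, with probability tending to one, none of the events in (8) occurs.

By Step 1 and Markov's inequality, with probability tending to one at least $J$ of the vectors are good. Keep $J$ good vectors from a realization with both properties. They satisfy (4), and (5) follows from (7). ∎

**Lemma 2.** *Under the hypothesis of Lemma 1, for all large $n$ there is an $(l,2^{n^2},M,n^{-3})$ tag system with $l,\log M\le2^{O(\sqrt{\log n})}$.*

*Proof.* Apply Lemma 1 with $d=O(\sqrt{\log n})$ such that $J\ge2^{n^2}$, and discard surplus messages at the end. Use

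$$k=\lceil2(B+1)^4\delta^{-2}\ln n\rceil$$

independent blocks $(U^{(i)},V^{(i)},Z^{(i)})$ of $m$ samples. The tag of $j$ has components $T_i=\tau_j(U^{(i)})$. Thus $l=km$ and $\log M=k$ have the stated size. A pair $(j',t')$ is accepted if

$$\frac1k\sum_{i=1}^k\big(H_{j'}(V^{(i)})-t'_i\big)^2\le1-4\delta.\tag{9}$$

By the choice of $k$, a one-sided deviation of size $\delta$ has probability at most $n^{-4}$ for averages of independent variables in $[0,(B+1)^2]$. Hence (4) implies (2).

For (3), put

$$W_i=\min_{j'\ne j}\operatorname{Var}\big(H_{j'}(V^{(i)})\mid Z^{(i)},T_i\big)\in[0,B^2].$$

These variables are independent. By (5), their average is at least $1-3\delta$ except with probability $n^{-4}$.

Fix a value of $(Z^l,T)$ for which this holds, and any $(j',t')$ with $j'\ne j$. Conditionally, the terms in (9) are independent and the $i$-th has mean at least $W_i$. So (9) has conditional probability at most $n^{-4}$. The left side of (3) is therefore at most $2n^{-4}$. ∎

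#### 3. Gaining an Advantage by an Announcement

Suppose that the sender draws a finite variable $Y$ from a block $U^b$ using private randomness, and that a function $A$ of $Y$ is revealed to everyone. We call the source

$$\hat U=(U^b,Y),\qquad\hat V=(V^b,A),\qquad\hat Z=(Z^b,A)$$

an *extension* with announcement $A$. An extension of an extension is again an extension.

The announcement below is a weakened form of Maurer's repetition protocol [15]. In that protocol the receiver replies with the blocks to be kept. Here no reply is needed.

**Lemma 3.** *If a source satisfies the covariance condition, then some extension admits a function $H=H(\hat V)$ with $\|H_{\hat U}\|>\|H_{\hat Z}\|$.*

*Proof.* We first remove the reweighting $p$. For a small $\theta>0$, announce a flag $F\in\{0,1\}$ with $\Pr\{F=1|U=u\}=\theta p(u)/P_U(u)$. Given $F=1$, the source has the reweighted law. In this extension $Ff$ and $Fh$ are centered and satisfy (1), with both sides multiplied by $\theta$. So we may assume that (1) holds for the source itself.

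Replacing $f$ and $h$ by their products over $k$ samples raises both sides of (1) to the $k$-th power. We may therefore assume that there are numbers $\alpha,\gamma$ with

$$\alpha>\|f_Z\|,\qquad\gamma>\|h_Z\|,\qquad\mathbb E[fh]>8\alpha\gamma .$$

Let $b$ be large and $\epsilon=1/(2\alpha\sqrt b)$. From each sample the sender draws a sign $\xi\in\{\pm1\}$ with $\mathbb E[\xi|U]=\epsilon f(U)$. Then

$$\mu:=\mathbb E[\xi h]=\epsilon\,\mathbb E[fh]>\frac{4\gamma}{\sqrt b},\qquad\mathbb E[h|Z,\xi]=\frac{h_Z+\epsilon\xi(fh)_Z}{1+\epsilon\xi f_Z}.$$

The last expression tends uniformly to $h_Z$ as $b\to\infty$. Fix $b$ so large that its norm is at most $\gamma$ and $\epsilon\max|f|<1$.

The sender draws an independent uniform sign $\zeta$ and announces $A_i=\zeta\xi_i$ for $i\in[b]$. Thus $Y=(\xi^b,\zeta)$. Let

$$H=\sum_{i=1}^bA_ih(V_i).$$

Since $\zeta$ is a function of $\hat U$,

$$\|H_{\hat U}\|\ge\mathbb E[\zeta H]=b\mu.\tag{10}$$

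On the other hand, $\mathbb E[H|Z^b,\xi^b,\zeta]=\zeta(b\mu+\Delta)$, where

$$\Delta=\sum_{i=1}^b\big(\xi_i\,\mathbb E[h(V_i)|Z_i,\xi_i]-\mu\big).$$

The summands are independent and centered, so $\|\Delta\|\le\gamma\sqrt b<b\mu/4$. Conditioning on $\hat Z$ gives

$$\|H_{\hat Z}\|\le b\mu\,\|\zeta_{\hat Z}\|+b\mu/4.\tag{11}$$

Let $\mathbb E_0$ refer to the law under which $A$ is uniform and independent of $Z^b$. Given $\zeta=\pm1$, the law of $\hat Z$ has density $L_\pm=\prod_i(1\pm\epsilon A_if_Z(Z_i))$ with respect to it. Hence

$$\begin{aligned}\|\zeta_{\hat Z}\|^2&=\mathbb E_0\frac{(L_+-L_-)^2}{2(L_++L_-)}\le\mathbb E_0\big(\sqrt{L_+}-\sqrt{L_-}\big)^2\\&=2-2\Big(\mathbb E\sqrt{1-\epsilon^2f_Z^2}\Big)^b\le2b\epsilon^2\alpha^2=\tfrac12 .\end{aligned}$$

Since $2^{-1/2}+\frac14<1$, the claim follows from (10) and (11). ∎

#### 4. From Tags to Codes

For classical channels, Langberg combined authentication with list decoding [13]; see also [14]. We adapt this idea by checking the tags first and measuring afterwards.

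**Lemma 4.** *Let $0<R<C^*$, $\lambda\in(0,1)$ and $c_0=1+\log(|\mathcal X||\mathcal S|)$. For all large $n$, every $(l,J,M,\varepsilon)$ tag system with $JM\le2^{nR}$ yields an $(n,l,J)$ code with a deterministic encoder and*

$$e_{\max}\le4\lambda+2\varepsilon+4c_0n\varepsilon/\lambda .$$

*Proof.* Take a code from Theorem A with $J'\ge2^{nR+1}$ messages and error at most $\lambda/2$. Define

$$E(\mathbf x)=\mathbb E[D(\mathsf m,K)\mid\mathbf X=\mathbf x].$$

Then $0\le E(\mathbf x)\le\mathbb I$ and $\mathbb E\,E(\mathbf X)=\mathbb I/J'$. The jammer in Theorem A may optimize separately for each $\mathbf x$. By Markov's inequality, with probability at least $1/2$ the word $\mathbf x=\mathbf X$ satisfies

$$\min_{\mathbf s}\operatorname{tr}\rho(\mathbf x,\mathbf s)E(\mathbf x)\ge1-\lambda.\tag{12}$$

Draw $JM$ independent words $\mathbf x(j,t)$ from the law of $\mathbf X$ conditioned on (12), and write $E(j,t)=E(\mathbf x(j,t))$. For fixed $(\mathbf x,\mathbf s)$, the sum

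$$\Xi=\sum_{j,t}\operatorname{tr}\rho(\mathbf x,\mathbf s)E(j,t)$$

has independent terms in $[0,1]$ and mean at most $2JM/J'\le1$. Hence $\mathbb E2^\Xi\le e$ and $\Pr\{\Xi>c_0n\}\le e\,2^{-c_0n}$. By a union bound, we can fix the words so that

$$\sum_{j,t}\operatorname{tr}\rho(\mathbf x,\mathbf s)E(j,t)\le c_0n\qquad\text{for all }\mathbf x,\mathbf s.\tag{13}$$

To send $j$, the sender transmits $\mathbf x(j,T)$ with $T=t_j(U^l)$. Given $V^l=v$, the receiver forms

$$F_j=\sum_{t:\ v\in\mathcal A(j,t)}E(j,t),\qquad G_j=F_j(F_j+\lambda\mathbb I)^{-1},\qquad G=\sum_jG_j .$$

The decoding operators are $D_j=G^{-1/2}G_jG^{-1/2}$, with the inverse taken on the support, completed arbitrarily to a POVM. Since $0\le G_j\le\mathbb I$, the Hayashi–Nagaoka inequality [21] gives

$$\mathbb I-D_j\le2(\mathbb I-G_j)+4\sum_{j'\ne j}G_{j'}.\tag{14}$$

Fix $j$ and a jamming strategy. The output state $\rho$ is then a function of $(Z^l,T)$.

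If $v\in\mathcal A(j,T)$, then $F_j\ge E(j,T)$. The function $y\mapsto y/(y+\lambda)$ is operator monotone, so $G_j\ge E(j,T)/(1+\lambda)$. By (12), $\operatorname{tr}\rho G_j\ge1-2\lambda$. Together with (2), this bounds the contribution of the first term of (14) by $4\lambda+2\varepsilon$.

For the second term, use $G_{j'}\le F_{j'}/\lambda$ and condition on $(Z^l,T)$. Its contribution is at most

$$\frac4\lambda\,\mathbb E\sum_{j'\ne j,\ t'}\Pr\{V^l\in\mathcal A(j',t')\mid Z^l,T\}\operatorname{tr}\rho E(j',t')\le\frac{4c_0n\varepsilon}\lambda,$$

by (3) and (13). ∎

The next lemma uses the authentication by revealed samples of [17, 18], arranged as in Lamport's one-time signature [23].

**Lemma 5.** *Suppose that $C^*>0$, and that $C_d>0$ or the source is not simulatable. Then there are $(n_0,l_0,2^k)$ codes with deterministic encoders, $n_0=O(k^2)$, $l_0\le2k^2$ and $e_{\max}\to0$ as $k\to\infty$.*

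*Proof.* If $C_d>0$, use an unassisted code. Otherwise, the laws of $(\bar U,V)$ obtainable from $Z$ form a compact convex set that does not contain $P_{UV}$. By separation there are $\pi:\mathcal U\times\mathcal V\to[0,1]$ and $\theta>0$ with

$$\bar\pi:=\mathbb E\pi(U,V)\ge\mathbb E\pi^*(Z)+3\theta,\qquad\pi^*(z)=\max_u\mathbb E[\pi(u,V)|Z=z].$$

Use $2k$ blocks of $k$ samples, indexed by $[k]\times\{0,1\}$. The tag of $j\in\{0,1\}^k$ lists the sender's samples in the blocks $(i,j_i)$. A pair $(j',t')$ is accepted if, in each block $(i,j'_i)$, the average of $\pi$ over the claimed samples and the receiver's samples is at least $\bar\pi-\theta$. The correct pair is rejected with probability at most $ke^{-2k\theta^2}$.

Except with probability $ke^{-2k\theta^2}$, the average of $\pi^*(Z)$ is at most $\bar\pi-2\theta$ in every unrevealed block. Each $j'\ne j$ is tested on an unrevealed block, and that block is independent of the tag and the other blocks. So every $(j',t')$ then has conditional acceptance probability at most $e^{-2k\theta^2}$.

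We have obtained a tag system with $\varepsilon=(k+1)e^{-2k\theta^2}$ and $\log(JM)=k+k^2\log|\mathcal U|$. Apply Lemma 4 with $R=C^*/2$ and $n_0=\lceil\log(JM)/R\rceil$, and let $\lambda$ tend to zero slowly. ∎

### B. Correlation Assisted Capacity Formula

**Theorem 1.** *For every AVCQC $\mathcal W$ and every broadcast source,*

$$C(\mathcal W;U,V,Z)=\begin{cases}C^*&\text{if }I(U;V|Z)>0\text{ and }C_d>0,\\C^*&\text{if }I(U;V|Z)>0\text{ and the source is not simulatable},\\C_d&\text{otherwise}.\end{cases}$$

*If $Z-U-V$ is a Markov chain, the capacity is $C^*$ when $I(U;V|Z)>0$ and $C_d$ otherwise. In all cases it is achieved with deterministic encoders, $e_{\max}\to0$ and $l_n\le2^{O(\sqrt{\log n})}$.*

The direct part follows from a statement about arbitrary sources.

**Theorem 2.** *Let $(U,V,Z)$ satisfy the covariance condition. Suppose that $C_d>0$ or that the source is not simulatable. Then*

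$$C(\mathcal W;U,V,Z)=\max_P\min_Q\chi(P,\rho_Q).$$

*Every smaller rate is achieved with deterministic encoders, $e_{\max}\to0$ and $l_n\le2^{c\sqrt{\log n}}$ for large $n$, where $c$ depends only on the source.*

*Proof of Theorem 2.* For the converse, let the jammer draw $s_i$ from $Q(\cdot|x_i)$ independently in each use. Fixing the best realization of the samples and of the encoder's randomness gives an ordinary code for the memoryless channel $\rho_Q$. By [3, 4], the rate is at most $\max_P\chi(P,\rho_Q)$. The function $\chi$ is continuous, concave in $P$ and convex in $Q$. The minimax theorem therefore gives the bound $C^*$.

For the direct part we may assume $0<R<C^*$. Take the extension $(\hat U,\hat V,\hat Z)$ of Lemma 3. Its tag systems from Lemma 2 have $\log M=o(n)$ and $n\varepsilon\to0$. By Lemma 4, the extension therefore has $(n,l,\lfloor2^{nR}\rfloor)$ codes with $l\le2^{O(\sqrt{\log n})}$ and maximal error $e''_n\to0$. We call them the main codes. Their decoders need the announcements $A^l$.

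**The pre-code.** The announcements consist of $O(l)$ bits. We send them with the code of Lemma 5, using fresh samples. This takes $O(l^2)=o(n)$ channel uses and samples, and has maximal error $e'_n\to0$.

**The two-part code.** The sender concatenates the two codewords. The receiver decodes the pre-code and uses the result in place of $A^l$ in the main decoder.

Given the codeword and the jamming sequence, the output is a product $\rho'\otimes\rho''$. The error probability is thus at most

$$\big(1-\operatorname{tr}\rho'D'(A^l)\big)+\big(1-\operatorname{tr}\rho''D_j^{\hat V^l}\big),\tag{15}$$

where $D'(A^l)$ is the pre-code's decoding operator for the true announcements. The jammer's action on either part may depend on both parts, so we bound the two expectations by conditioning.

For the first term, condition on the samples and private randomness of the main code. Then $A^l$ is a fixed message. The jamming of the first part depends only on the pre-code's codeword and $Z$-samples. The expectation is therefore at most $e'_n$.

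For the second term, condition on all samples of the pre-code. Its codeword is then a function of $A^l$, which is part of $\hat Z^l$. The jamming of the second part is thus an admissible strategy against the main code, and the expectation is at most $e''_n$.

So $e_{\max}\le e'_n+e''_n\to0$, and the rate tends to $R$. Other block lengths are reached by adding $o(n)$ idle letters.

**Removing private randomness.** If $U$ were a function of $Z$, every reweighting would satisfy $\mathbb E[fh]=\mathbb E[f_Zh_Z]$, contradicting (1). Hence some function $\sigma=\sigma(U)\in\{\pm1\}$ has $\mathbb E|\sigma_Z|<1$.

Consider the product of $\sigma$ over $k$ fresh samples, jointly with the corresponding $Z^k$. Its total variation distance from a fair sign independent of $Z^k$ is $\frac12(\mathbb E|\sigma_Z|)^k$. This is at most $n^{-2}$ for some $k=O(\log n)$.

Each of the $l$ private draws of $Y$ can be carried out to within total variation $n^{-2}$ from $O(\log n)$ fair signs. We replace the fair signs by such products, and the receiver ignores the new samples. For every message and jamming strategy, the error changes by $O(ln^{-2}\log n)\to0$. The encoder is now deterministic and uses $O(l^2+l\log^2n)=2^{O(\sqrt{\log n})}$ samples. ∎

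It remains to identify the cases in which the source is useless. Part (ii) of the next lemma is the familiar symmetrization argument [5].

**Lemma 6.** *Let $(U,V,Z)$ be any source.*

*(i) If $I(U;V|Z)=0$, then $C(\mathcal W;U,V,Z)=C_d$.*

*(ii) Suppose that $C_d=0$, and that a channel applied to $Z$ produces $\bar U$ such that $(U,\bar U,V)$ and $(\bar U,U,V)$ have the same law. Then $C(\mathcal W;U,V,Z)=0$.*

*Proof.* (i) Take a code with $e_{\rm av}\le\lambda^2$, where $\lambda<1/4$, and let $\mathsf m$ be the uniform message. Given $Z^l=z$, the variable $V^l$ is independent of $(\mathsf m,\mathbf X)$. The decoder therefore acts as the POVM $D_j=\mathbb E[D_j^{V^l}|z]$. Put

$$e_z(\mathbf x)=\max_{\mathbf s}\Big(1-\sum_jP(j|\mathbf x,z)\operatorname{tr}\rho(\mathbf x,\mathbf s)D_j\Big).$$

The jammer may optimize separately for each $(\mathbf x,z)$, so $\mathbb E[e_z(\mathbf X)|z]\le\lambda^2$ for some $z$. Condition on this $z$. The message is still uniform, and $\mathcal G=\{\mathbf x:e_z(\mathbf x)\le\lambda\}$ has probability at least $1-\lambda$.

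Let $\mathbf x\in\mathcal G$. The numbers $\operatorname{tr}\rho(\mathbf x,\mathbf s)D_j$ sum to one, so some message $j(\mathbf x)$ has posterior probability at least $1-\lambda$. It follows that

$$\operatorname{tr}\rho(\mathbf x,\mathbf s)D_{j(\mathbf x)}\ge1-2\lambda\qquad\text{for all }\mathbf s .$$

Also $\Pr\{\mathsf m\in j(\mathcal G)\}\ge(1-\lambda)^2>1/2$. Choosing one word of $\mathcal G$ for each message in $j(\mathcal G)$ gives an unassisted deterministic code with at least $J/2$ messages and $e_{\max}\le2\lambda$.

(ii) Let $\mathcal K_x$ be the convex hull of $\{\rho(x,s):s\in\mathcal S\}$. If two of these sets were disjoint, a separating observable would give $0\le E\le\mathbb I$ with

$$\min_s\operatorname{tr}\rho(x,s)E>\max_s\operatorname{tr}\rho(x',s)E .$$

Measuring $\{E,\mathbb I-E\}$ would yield a classical arbitrarily varying channel with two inputs whose convex sets of output laws are disjoint. Such a channel has positive deterministic capacity under maximal error [22]. Since $C_d=0$, we can therefore choose states $\sigma(x,x')=\sigma(x',x)\in\mathcal K_x\cap\mathcal K_{x'}$ for all $x,x'$.

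The jammer draws an independent uniform message $\bar{\mathsf m}$, generates $\bar U^l$ and runs the encoder to obtain $\bar{\mathbf X}$. It then randomizes the jamming letters so that the output is $\bigotimes_i\sigma(X_i,\bar X_i)$. The law of $(\mathsf m,\mathbf X,\bar{\mathsf m},\bar{\mathbf X},V^l)$ and the output state are invariant under exchanging barred and unbarred variables. So the decoder returns $\mathsf m$ and $\bar{\mathsf m}$ equally often, and $e_{\rm av}\ge\frac12(1-1/J)$. ∎

*Proof of Theorem 1.* If $I(U;V|Z)=0$, apply Lemma 6(i). Assume now that $I(U;V|Z)>0$.

*Case (a).* Here $P_{V|UZ}=P_{V|U}$, and this differs from $P_{V|Z}$ with positive probability. So some centered $h=h(V)$ has $h_U\ne h_Z$. The Markov property gives $h_Z=(h_U)_Z$, and hence $\|h_Z\|<\|h_U\|$. With $f=h_U$,

$$\mathbb E[fh]=\|h_U\|^2>\|h_Z\|^2=\|f_Z\|\|h_Z\| .$$

The source is not simulatable, since a simulation would give $\|h_U\|=\|h_{\bar U}\|\le\|h_Z\|$. So Theorem 2 applies to every $\mathcal W$.

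*Case (b).* If $P_{U|\Omega}(\cdot|\Omega)=P_{U|Z}(\cdot|Z)$ held almost surely, then $P_{U|\Omega VZ}=P_{U|Z}$ and $I(U;V|Z)=0$. So some centered $f=f(U)$ has $f_\Omega\ne f_Z$. Since $f_Z=(f_\Omega)_Z$, we have $\|f_Z\|<\|f_\Omega\|$.

By linear independence there is $h=h(V)$ with $h_\Omega=f_\Omega$. This $h$ is centered and $h_Z=f_Z$. Conditional independence gives

$$\mathbb E[fh]=\|f_\Omega\|^2>\|f_Z\|\|h_Z\| .$$

Theorem 2 thus applies unless $C_d=0$ and the source is simulatable. In that remaining case,

$$\sum_\omega P_\Omega(\omega)\big[P_{U|\Omega}(u|\omega)-P_{\bar U|\Omega}(u|\omega)\big]P_{V|\Omega}(\cdot|\omega)=0\qquad\text{for all }u .$$

Linear independence forces $P_{\bar U|\Omega}=P_{U|\Omega}$. As $U,\bar U,V$ are conditionally independent given $\Omega$, the hypothesis of Lemma 6(ii) holds. The capacity is therefore $0=C_d$. ∎

**Remark 1.** The formula of Theorem 1 does not extend to all sources. Let $U,V$ be independent uniform bits and $Z=U\oplus V$. Then $I(U;V|Z)=1$, but the jammer may ignore $Z$, and Lemma 6(i) gives capacity $C_d$. We do not determine the capacity for every source. We also do not know whether the number of samples can always be reduced to the $O(\log n)$ obtained in [1] for constant $Z$.

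## IV. Applications

### A. The Satellite Source

In Maurer's satellite model [15], a uniform bit reaches the sender, the receiver and the jammer through independent binary symmetric channels. Let the crossover probabilities be $p_{\rm s},p_{\rm r}\in[0,\frac12)$ and $p_{\rm j}\in[0,\frac12]$, respectively.

**Corollary 1.** *For this source and every AVCQC:*

1. *If $C_d>0$, the capacity is $C^*$ for $p_{\rm j}>0$ and $C_d$ for $p_{\rm j}=0$.*
2. *If $C_d=0$, the capacity is $C^*$ for $p_{\rm j}>p_{\rm s}$ and $0$ for $p_{\rm j}\le p_{\rm s}$.*

*Proof.* The source is of type (b). Write the bits as signs, and put $\alpha=1-2p_{\rm s}$, $\beta=1-2p_{\rm r}$ and $\gamma=1-2p_{\rm j}$. Then $\operatorname{Cov}(U,V|Z)=\alpha\beta(1-\gamma^2)$, so $I(U;V|Z)>0$ exactly when $p_{\rm j}>0$.

If $p_{\rm j}\le p_{\rm s}$, the jammer simulates $U$ by adding noise to $Z$. If $p_{\rm j}>p_{\rm s}$, every sign $\bar U$ generated from $Z$ has $\mathbb E[\bar UV]\le\gamma\beta<\alpha\beta=\mathbb E[UV]$, so the source is not simulatable. Now apply Theorem 1. ∎

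For a concrete channel, take Example 2 of [2]. Its alphabet is $\{a,0,1,2\}$. The letter $a$ is transmitted unchanged, and the jammer may add 0 or 1 modulo 3 to any other letter. Here $C_d=1$ bit and $C^*=\log\frac52$. The satellite source raises the capacity from 1 to $\log\frac52$ for every $p_{\rm j}>0$, however close $p_{\rm s}$ and $p_{\rm r}$ are to $\frac12$.

### B. Relation to Secret Key Generation

Suppose that $p_{\rm j}\le p_{\rm r}$ in the satellite model. By adding noise to $Z$, the jammer obtains $\bar V$ such that $(U,\bar V)$ has the law of $(U,V)$. It can keep the jamming sequence constant and prepare its own copy of the channel output from the codeword. By running the receiver's decoder, it then guesses any key of the sender exactly as often as the receiver does.

In this range the users therefore cannot generate even one secret bit, and the method of [1] is unavailable. Corollary 1 still gives $C^*$ for every AVCQC when $p_{\rm s}<p_{\rm j}\le p_{\rm r}$, and for every AVCQC with $C_d>0$ when $0<p_{\rm j}\le p_{\rm r}$.

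Conversely, Theorem 2 covers all sources from which a key can be distilled at a positive rate by one-way public communication.

**Corollary 2.** *Suppose that the source has positive secret key capacity with one-way public communication from the sender. Then it satisfies the covariance condition. If in addition $C_d>0$ or the source is not simulatable, the capacity is $C^*$.*

*Proof.* By [16], the one-way key capacity is the maximum of $I(T;V|T')-I(T;Z|T')$ over Markov chains $T'-T-U-(V,Z)$. If it is positive, then $I(T;V)>I(T;Z)$ under some reweighting, for some $T-U-(V,Z)$. Thus the entropy difference $H(Z)-H(V)$ is not a concave function of the law $p$ of $U$.

By continuity, at some strictly positive $p$ it has a positive second derivative in a direction $pf$ with $f$ centered. This derivative equals $(\|f_V\|^2-\|f_Z\|^2)\log e$. With $h=f_V$ we obtain

$$\mathbb E[fh]=\|h\|^2>\|f_Z\|\|h\|\ge\|f_Z\|\|h_Z\|,$$

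which is (1). The last assertion follows from Theorem 2. ∎
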